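\documentclass[twocolumn, journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nm}[1]{\|#1\|_{L^2}}
\allowdisplaybreaks

\begin{document}

\title{A Short Convergence Proof for Wireless Federated LoRA Fine-Tuning with Sparsified Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Choi bounded the average squared gradient norm of wireless federated fine-tuning with low-rank adaptation (LoRA) by comparing it with a reference run of sufficiently high rank. Their proof follows each global model back through the uplink, and so has to control the error-feedback memory, the product of the sparsified factors, client sampling, and the covariance of the two factors. We give a proof that needs none of these estimates. It compares the global model with the local models trained \emph{from} it, instead of those it was built from. In conditional mean, a round of local training is one gradient step up to a small bias. This single fact yields descent of the reference run and, when the step is inverted, closeness of the two runs. Using a subset of the original assumptions, we obtain a three-term bound that implies the original seven-term bound, with its constants, for every learning rate.
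\end{abstract}

\begin{IEEEkeywords}
Federated learning, low-rank adaptation, convergence analysis, sparsification, local SGD.
\end{IEEEkeywords}

\section{Introduction}
Adapting a large pre-trained model to data held by many devices is expensive in both computation and communication. Low-rank adaptation (LoRA) \cite{hu} lowers these costs by training two thin factors in place of a weight matrix, and federated averaging \cite{mcmahan} lets the devices train together while keeping their data. Over a wireless uplink, even the factors may be too large to send in time. Kim and Choi \cite{kc} therefore sparsify them with error feedback, and choose the rank, the sparsification ratio, and the bandwidth by minimizing a convergence bound \cite[Theorem~1]{kc}. That bound is the subject of this paper.

The proof in \cite{kc} introduces a reference run with sufficient rank, full participation, and exact averaging. A rank-approximation assumption keeps the locally trained models of the two runs close. Most of the work lies in passing from these local models to the global model that the server assembles from them. This takes a recursion for the error memory, a perturbation bound for the product of two sparsified factors, a client-sampling estimate from \cite{li}, and a covariance bound, joined by a nested decomposition of the error.

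Aggregation error is also central to other analyses of federated LoRA. The authors in \cite{chen} treat general aggregation rules under a bound on the distance between the broadcast model and the uploaded ones. Later studies give guarantees for methods that reduce or remove this error through rotation \cite{fedrot}, sketching \cite{sefora}, and complementary factors \cite{cflora}. These results concern other algorithms and hypotheses, and we know of no second proof of the bound in \cite{kc}.

We observe that this bound can be proved without examining the aggregation. A global model is the output of one round, but it is also the starting point of the next. Only gradient steps separate it from the next local models, to which the same rank-approximation assumption applies. Since a short gradient step cannot bring two distant points close together, the global models of the two runs must already have been close.

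The tools that carry out this argument are known. The reference run is due to \cite{kc}. Bounding local drift through second moments is standard for local stochastic gradient descent (SGD) \cite{stich,yu}, the view of a round as one longer step appears in \cite{li}, and the telescoping argument is the usual one for nonconvex SGD \cite{gl}. The invertibility of a short gradient step is classical and is used, for example, in \cite{lee}. Our contribution is the change in the direction of the comparison. Every estimate we need is proved below.

\textbf{Contributions.}\quad This paper establishes the following.
\begin{itemize}
\item We prove \cite[Theorem~1]{kc} from one elementary lemma on local training, with no analysis of sparsification, error feedback, sampling, or factor covariance.
\item The proof gives a sharper bound. Four of the seven original terms disappear, and none of the other three grows.
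\item The bound holds for arbitrary client weights and any server rule, as long as the run satisfies the rank-approximation assumption. The contraction, covariance, and bounded-factor assumptions of \cite{kc} are not needed.
\end{itemize}

\section{System Model}
We work in the model analyzed in \cite[Appendices~B and~C]{kc}. Table~\ref{tab} collects the notation.

\begin{table}[t]
\caption{Summary of Notation}
\label{tab}
\footnotesize
\centering
\begin{tabular}{cl}
\hline
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$N$, $K$ & Numbers of clients and of scheduled clients\\
$T$, $E$, $\eta$ & Rounds, local steps per round, learning rate\\
$\theta_r^t$, $\theta_o^t$ & Global models of the rank-$r$ and reference runs\\
$\theta_{j,k}^{t,e}$ & Model of client $k$ after $e$ local steps in run $j$\\
$\hat\theta_j^{t+1}$ & Weighted mean of the local models trained from $\theta_j^t$\\
$U_j^t$ & Mean local update, $\theta_j^t-\hat\theta_j^{t+1}$\\
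$S$, $G$ & Smoothness constant and gradient bound\\
$\varepsilon_r$ & Rank-approximation error\\
$\Ex_t$ & Expectation given the history at the start of round $t$\\
$\nm{X}$ & $(\Ex\|X\|_F^2)^{1/2}$\\ \hline
\end{tabular}
\end{table}

\subsection{Low-rank Adaptation}
The pre-trained weights $\theta_P$ are frozen, and we identify a model with the update $\theta\in\mathbb{R}^{d\times\ell}$ added to them. LoRA writes $\theta=\theta_B\theta_A$ with inner dimension $r$, where the scaling constant is absorbed into the factors. Client $k$ has loss $F_k(\theta)$ and weight $p_k\geq0$, with $\sum_{k=1}^Np_k=1$, and the global loss is $F=\sum_kp_kF_k$. In \cite{kc}, $F$ is written $F_r$ or $F_o$ according to the run in which it is evaluated. In particular, $\nabla F_r(\theta_r^t)$ is defined there as $\nabla F_o(\theta_r^t)$.

\subsection{Federated LoRA Fine-Tuning}
Let $j=r$ label the rank-$r$ run and $j=o$ the reference run. Both start from $\theta_r^0=\theta_o^0=0$. Round $t=0,\dots,T-1$ has three stages.
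\begin{enumerate}
\item \textbf{Broadcasting:} Client $k$ sets $\theta_{j,k}^{t,0}=\theta_j^t$.

\item \textbf{Local Fine-Tuning:} With stochastic gradients $g_{j,k}^{t,e}$, the client computes
\begin{align}\label{eq:local}
\theta_{j,k}^{t,e+1}=\theta_{j,k}^{t,e}-\eta g_{j,k}^{t,e},\qquad 0\leq e<E.
\end{align}
These are the local updates in the two recursions that open \cite[Appendix~B]{kc}. As in \cite{kc,li}, the analysis defines them for all $N$ clients, scheduled or not. We put
\begin{align}
\hat\theta_j^{t+1}=\sum_{k=1}^Np_k\theta_{j,k}^{t,E},\qquad U_j^t=\theta_j^t-\hat\theta_j^{t+1}.
\end{align}

\item \textbf{Aggregation:} The reference run takes $\theta_o^{t+1}=\hat\theta_o^{t+1}$. In the rank-$r$ run of \cite{kc}, $K$ clients sparsify their factors at ratio $O^t\in[O_{\min},1]$ with error feedback, and the server aggregates each factor separately to form $\theta_r^{t+1}$. We allow this or any other rule for $\theta_r^{t+1}$.
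\end{enumerate}
Let $\mathcal{H}^t$ be the history of both runs up to and including the broadcast in round $t$, and let $\Ex_t=\Ex[\,\cdot\mid\mathcal{H}^t]$.

\section{Convergence Analysis}
\subsection{Assumptions}
All of our hypotheses come from \cite{kc}. The first describes the cost of restricting the rank.

\begin{assumption}[{\cite[Assumption~2]{kc}}]\label{as:rank}
For some $C>0$ and $\beta>1/2$, the trained models satisfy, for $0\leq t<T$,
\begin{align}\label{eq:rank}
\sum_{k=1}^Np_k\Ex\|\theta_{o,k}^{t,E}-\theta_{r,k}^{t,E}\|_F^2
\leq\varepsilon_r^2:=\frac{C^2}{2\beta-1}r^{1-2\beta}.
\end{align}
\end{assumption}

\begin{remark}\label{rem:reading}
In \cite{kc}, the assumption is written without round or client indices. Inequality \eqref{eq:rank} is the form in which it is applied there, in the bound on the term $(c1)$ of \cite[Appendix~C]{kc}. One could instead read it as $\nm{\theta_o^t-\theta_r^t}\leq\varepsilon_r$ for the global models. Theorem~\ref{th:main} holds under that reading too, since the only consequence of \eqref{eq:rank} used in its proof, namely \eqref{eq:close}, is then immediate.
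\end{remark}

\begin{assumption}[{\cite[Assumption~4]{kc}}]\label{as:smooth}
Each $\nabla F_k$ is $S$-Lipschitz in the Frobenius norm, and $F\geq F^*$. Hence $\nabla F$ is $S$-Lipschitz and
$F(\theta-U)\leq F(\theta)-\langle\nabla F(\theta),U\rangle+\frac S2\|U\|_F^2$.
\end{assumption}

\begin{assumption}[{\cite[Assumption~5 and the first part of Assumption~6]{kc}}]\label{as:grad}
Every stochastic gradient satisfies
$\Ex[g_{j,k}^{t,e}\mid\mathcal{H}^t,\theta_{j,k}^{t,e}]=\nabla F_k(\theta_{j,k}^{t,e})$
and $\nm{g_{j,k}^{t,e}}\leq G$.
\end{assumption}

No independence is required between clients or between the two runs.

\subsection{Convergence Bound}
The following lemma says that a round of local training is, in conditional mean, a slightly biased gradient step with step size $\eta E$.

\begin{lemma}\label{lem:round}
Let $c=\frac12\eta S(E-1)G$. Under \textbf{Assumptions~\ref{as:smooth} and~\ref{as:grad}}, both runs $j\in\{o,r\}$ satisfy $\nm{\nabla F(\theta_j^t)}\leq G$, $\nm{U_j^t}\leq\eta EG$, and
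\begin{align}\label{eq:round}
\Ex_tU_j^t=\eta E\big(\nabla F(\theta_j^t)+\xi_j^t\big),\qquad\nm{\xi_j^t}\leq c.
\end{align}
\end{lemma}
\begin{IEEEproof}
The proof is given in \emph{Appendix~\ref{app:round}}.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let $\Delta=F(\theta_r^0)-F^*$. Under \textbf{Assumptions~\ref{as:rank}--\ref{as:grad}}, for every $\eta>0$ and all integers $E,T\geq1$,
\begin{align}\label{eq:main}
&\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\theta_r^t)\|_F^2\nonumber\\
&\qquad\leq\frac{2\Delta}{\eta ET}+4S^2\varepsilon_r^2+2(2E-1)\eta SG^2.
\end{align}
\end{theorem}
\begin{IEEEproof}
The proof is given in \emph{Appendix~\ref{app:main}}.
\end{IEEEproof}

To state the original bound, let $\rho^t=(1-O^t)/O^t$ and $\rho_{\max}=(1-O_{\min})/O_{\min}^2$. Let $\phi\geq0$ and $W$ be the covariance and factor-norm constants of \cite[Assumptions~3 and~6]{kc}.

\begin{corollary}[{\cite[Theorem~1]{kc}}]\label{cor:kc}
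Under the assumptions of \cite{kc},
\begin{align}\label{eq:kc}
&\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\theta_r^t)\|_F^2\nonumber\\
&\leq\frac{4\Delta}{\eta T}+\frac{4S^2C^2}{2\beta-1}r^{1-2\beta}+2\eta SE^2G^2\nonumber\\
&\quad+\frac{32(N-K)}{K(N-1)}\eta^2S^2E^2G^2+32S^2\phi rW^2\nonumber\\
&\quad+\frac{256Nr^2S^2W^4}{KT}\sum_{t=0}^{T-1}(\rho^t+4\rho_{\max})(3+16\rho_{\max})\nonumber\\
&\quad+\frac{E(E-1)(2E-1)}{3}S^2\eta^2G^2.
\end{align}
\end{corollary}
\begin{IEEEproof}
Since $2/E\leq4$ and $2E-1\leq E^2$, the three terms of \eqref{eq:main} are at most the first three terms of \eqref{eq:kc}. The remaining four are nonnegative.
\end{IEEEproof}

\begin{remark}
The error-memory lemma \cite[Lemma~1]{kc} and the product, sampling, and covariance estimates behind \cite[Lemma~3]{kc} are all replaced by the single identity \eqref{eq:identity}. Avoiding the sampling estimate has a further benefit. For sampling without replacement, the analysis in \cite{li} assumes $p_k=1/N$ and handles other weights by a rescaling that changes the constants. \textbf{Theorem~\ref{th:main}} treats all weights alike.
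\end{remark}

\begin{remark}
The absence of $O^t$ and $K$ from \eqref{eq:main} does not mean that compression and partial participation are harmless. The local models in \eqref{eq:rank} are trained from the model that the server actually broadcast. Any damage done by the uplink therefore affects the constant $C$ for which \eqref{eq:rank} holds, both here and in \cite{kc}. \textbf{Theorem~\ref{th:main}} shows that this damage need not be counted a second time.
\end{remark}

\begin{remark}\label{rem:biased}
Following \cite{kc}, we model local training as SGD on the weight update, which idealizes training on the two factors. The argument depends little on this choice. Suppose that the directions $g_{r,k}^{t,e}$ of the rank-$r$ run may have arbitrary bias, while they and $\nabla F(\theta_r^t)$ still have $L^2$ norm at most $G$. \emph{Appendix~\ref{app:biased}} shows that \eqref{eq:kc} remains valid in this larger model, except possibly when $E=1$ and $1/4<\eta S<1/2$. This extension plays no part in \textbf{Theorem~\ref{th:main}} or \textbf{Corollary~\ref{cor:kc}}.
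\end{remark}

\section{Conclusion}
We gave a short proof of the convergence bound of Kim and Choi for wireless federated LoRA fine-tuning. Comparing each global model with the local models trained from it removes the uplink and the server from the analysis and leaves a sharper bound with three terms. The proof also shows that the rank-approximation assumption already accounts for the errors of communication. Isolating the cost of sparsification would call for a rank assumption that does not depend on the compressed run.

\appendices

\section{Proof of Lemma \ref{lem:round}}\label{app:round}
We use the triangle inequality in $L^2$ and the fact that $\Ex_t$ does not increase the $L^2$ norm. The first two claims follow from
\begin{align*}
\nabla F(\theta_j^t)=\sum_kp_k\Ex_tg_{j,k}^{t,0},\qquad
U_j^t=\eta\sum_kp_k\sum_{e=0}^{E-1}g_{j,k}^{t,e}.
\end{align*}
By unbiasedness and the tower property, the equality in \eqref{eq:round} holds with
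\begin{align*}
\xi_j^t=\frac1E\sum_kp_k\sum_{e=0}^{E-1}\Ex_t\big[\nabla F_k(\theta_{j,k}^{t,e})-\nabla F_k(\theta_j^t)\big].
\end{align*}
From \eqref{eq:local} we have $\nm{\theta_{j,k}^{t,e}-\theta_j^t}\leq\eta eG$. Smoothness then gives $\nm{\xi_j^t}\leq\frac1E\sum_{e=0}^{E-1}S\eta eG=c$.\hfill\IEEEQED

\section{Proof of Theorem \ref{th:main}}\label{app:main}
Write $x_t=\nm{\nabla F(\theta_o^t)}$ and $y_t=\nm{\nabla F(\theta_r^t)}$. Both are at most $G$ by \textbf{Lemma~\ref{lem:round}}. Put
\begin{align*}
u=\eta SE,\qquad\nu=2cG+uG^2=(2E-1)\eta SG^2.
\end{align*}
If $u>1/2$, then $y_t^2\leq G^2\leq2\nu$, which gives \eqref{eq:main}. Assume from now on that $u\leq1/2$.

\emph{1) The reference run descends.} Since $\theta_o^{t+1}=\theta_o^t-U_o^t$, smoothness and \textbf{Lemma~\ref{lem:round}} give
\begin{align*}
&\Ex[F(\theta_o^{t+1})-F(\theta_o^t)]\\
&\qquad\leq-\Ex\langle\nabla F(\theta_o^t),\Ex_tU_o^t\rangle+\tfrac S2\eta^2E^2G^2\\
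&\qquad\leq\eta E\big(-x_t^2+cG+\tfrac12uG^2\big),
\end{align*}
where the last step uses \eqref{eq:round} and the Cauchy--Schwarz inequality. Equivalently,
\begin{align}\label{eq:descent}
2x_t^2\leq\frac{2}{\eta E}\Ex[F(\theta_o^t)-F(\theta_o^{t+1})]+\nu.
\end{align}

\emph{2) The global models are close.} By the definition of $U_j^t$,
\begin{align}\label{eq:identity}
\theta_r^t-\theta_o^t=(\hat\theta_r^{t+1}-\hat\theta_o^{t+1})+U_r^t-U_o^t.
\end{align}
The term in parentheses has $L^2$ norm at most $\varepsilon_r$, by \eqref{eq:rank} and Jensen's inequality. In particular, $z_t=S\nm{\theta_r^t-\theta_o^t}$ is finite. Smoothness gives $\nm{\nabla F(\theta_r^t)-\nabla F(\theta_o^t)}\leq z_t$. Apply $\Ex_t$ to \eqref{eq:identity}, which leaves the left side unchanged, and insert \eqref{eq:round}. Taking norms yields $z_t\leq S\varepsilon_r+u(z_t+2c)$. Since $2u\leq1$,
\begin{align}\label{eq:close}
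(1-u)z_t\leq S\varepsilon_r+c.
\end{align}

\emph{3) The bound transfers.} Multiply $y_t\leq x_t+z_t$ by $2(1-u)y_t$ and use \eqref{eq:close} to obtain
\begin{align*}
2(1-u)y_t^2\leq2(1-u)x_ty_t+2S\varepsilon_ry_t+2cG.
\end{align*}
The AM--GM inequality and $1-u\geq\frac12$ give
\begin{align*}
2(1-u)x_ty_t&\leq2x_t^2+\tfrac12(1-u)y_t^2,\\
2S\varepsilon_ry_t&\leq4S^2\varepsilon_r^2+\tfrac12(1-u)y_t^2.
\end{align*}
Hence $(1-u)y_t^2\leq2x_t^2+4S^2\varepsilon_r^2+2cG$. Adding $uy_t^2\leq uG^2$, we arrive at
\begin{align*}
y_t^2\leq2x_t^2+4S^2\varepsilon_r^2+\nu.
\end{align*}
Finally, insert \eqref{eq:descent} and average over $t$. The loss differences sum to $F(\theta_o^0)-\Ex F(\theta_o^T)\leq\Delta$, which proves \eqref{eq:main}.\hfill\IEEEQED

\section{Proof of the Extension in Remark \ref{rem:biased}}\label{app:biased}
If $\eta SE^2\geq1/2$, the third term of \eqref{eq:kc} is already at least $G^2$. Assume $\eta SE^2<1/2$, so that $u<1/2$. We still have $\nm{U_r^t}\leq\eta EG$, and hence $\nm{\theta_r^t-\theta_o^{t+1}}\leq\varepsilon_r+\eta EG$. By smoothness and the Cauchy--Schwarz inequality,
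\begin{align*}
y_t^2&\leq(x_{t+1}+S\varepsilon_r+uG)^2\\
&\leq2x_{t+1}^2+4S^2\varepsilon_r^2+4u^2G^2.
\end{align*}
Taking $U=\nabla F(\theta)/S$ in \textbf{Assumption~\ref{as:smooth}} gives $x_T^2\leq2S\,\Ex[F(\theta_o^T)-F^*]$, and $2S\leq1/(\eta E)$. Together with \eqref{eq:descent}, which concerns only the reference run, this yields $2\sum_{t=0}^Tx_t^2\leq2\Delta/(\eta E)+T\nu$. Therefore
\begin{align*}
\frac1T\sum_{t=0}^{T-1}y_t^2&\leq\frac{2\Delta}{\eta ET}+4S^2\varepsilon_r^2\\
&\quad+(2E-1+4\eta SE^2)\eta SG^2.
\end{align*}
For $E\geq2$, the factor in parentheses is at most $2E+1\leq2E^2$. For $E=1$ and $\eta S\leq1/4$, it is at most $2$. In both cases \eqref{eq:kc} follows.\hfill\IEEEQED

\end{document}
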